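\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cpt}{\rho_{cpt}}

\title{The Exact Price of Reward Privacy in\\ Prospect-Theoretic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that acts for a person should share that person's attitude to risk without disclosing their preferences.
We study reinforcement learning with an objective from cumulative prospect theory (CPT), where reward functions within $\Delta$ of each other in the supremum norm must be indistinguishable.
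Earlier work gave a differential privacy guarantee for one iteration of learning and left the privacy-utility tradeoff open.
We design an algorithm that is $(\epsilon,\delta)$-differentially private over a whole run, on any state space, and we determine the tradeoff for a class of contractive CPT models.
With $k$ states, the least achievable worst-case error in the value function is $(\pi+o(1))\sigma H\Delta\sqrt{k}$, where $\sigma$ is the Gaussian noise level for $(\epsilon,\delta)$ and $H$ is the effective horizon.
For Lipschitz values on $[0,1]^d$, our upper and lower bounds asymptotically differ by a factor of four in every dimension.
The main tool is a new log-concave noise.
It also gives the exact constant in the maximum error of answering $k$ low-sensitivity queries privately, which was previously known up to a constant factor.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

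Vehicles, robots and other autonomous systems often learn their behavior by reinforcement learning (RL) \cite{sutton}.
When such a system acts for a person, expected reward can be a poor objective, because people weigh losses and gains differently and misjudge rare events.
Cumulative prospect theory (CPT) \cite{tversky} is a standard model of these effects.
A reward function that encodes personal preferences is also sensitive, and an observer can try to recover it from what the agent has learned \cite{ng}.
Differential privacy \cite{dwork} limits such inferences.

Rajabi, Ramasubramanian, Al Maruf and Poovendran \cite{rajabi} brought the two requirements together.
Their algorithm adds Gaussian process noise to CPT-based values at every step.
Their main theorem states that \emph{each iteration} is $(\epsilon,\delta+\delta')$-differentially private for rewards with $\|r-r'\|_\infty\le1$, where $\delta'$ bounds the probability of a large noise path.
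It requires a Lipschitz constant for the value network and a bound on the temporal-difference error, and it rests on lemmas proved in \cite{wang} for the state space $[0,1]$.
A guarantee of this kind weakens as iterations are composed, and it does not say how accurate the learned values are.
A rigorous account of the privacy-utility tradeoff is left in \cite{rajabi} as future work.

We keep this notion of neighboring rewards, with a general radius $\Delta$, and change the algorithm and the noise.
Our contributions are as follows.
\begin{itemize}
\item We give an algorithm whose \emph{whole run} is $(\epsilon,\delta)$-differentially private (Theorem~\ref{ThmPriv}). There is no term $\delta'$, no smoothness condition, and no restriction on the dimension.
\item We bound its error for any number of samples and iterations (Theorem~\ref{ThmUtil}). The part due to privacy does not grow with either.
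\item We show that it is asymptotically optimal among \emph{all} private algorithms (Theorem~\ref{ThmMain}). This holds with the exact constant for state values on finite state spaces, and within explicit absolute factors for state-action values and for continuous states.
\item We show that the optimal expected maximum error for $k$ queries of sensitivity one is $(\pi+o(1))\sigma\sqrt k$ (Lemma~\ref{LemSize} and Propositions~\ref{PropNoise} and~\ref{PropLower}). The best earlier results \cite{steinke,dagan,ghazi} determine it up to a constant factor.
\end{itemize}

Section~\ref{Sec:RelWork} discusses earlier work and Section~\ref{Sec:Prelim} collects background.
Section~\ref{Sec:CPT-RL} sets up the learning problem.
Section~\ref{Sec:PP} gives the algorithm and its guarantees, Section~\ref{Sec:Tradeoff} proves that it is optimal, and Section~\ref{Sec:Conclusion} concludes.

\section{Related Work}\label{Sec:RelWork}

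This section places our results in the literature and identifies the ideas that we borrow.

Estimation of CPT-values from samples was studied in \cite{jie}, dynamic programming with nested CPT-values in \cite{lin}, and CPT-based Q-learning in \cite{ramasubramanian,borkar}.
For expected rewards, privacy under supremum-norm perturbations was studied in \cite{wang}.
The noise level there grows as the square root of the number of updates, and utility is analyzed only for finite state spaces.
The authors of \cite{benvenuti} perturb a tabular reward once with Gaussian noise and then plan, for neighbors that differ in one entry.
We also perturb only once.
Another line of work protects individual trajectories \cite{vietri,he,cong}, which is a different requirement.
To our knowledge, no matching upper and lower bounds were known in the model of \cite{wang,rajabi}, even for expected rewards.

For $k$ queries of sensitivity one, Steinke and Ullman \cite{steinke} showed that a maximum error of order $\sqrt{k\ln(1/\delta)}/\epsilon$ is necessary.
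Gaussian noise loses a factor $\sqrt{\ln k}$, which was removed by Dagan and Kur \cite{dagan} and by Ghazi, Kumar and Manurangsi \cite{ghazi}.
Sharp constants were obtained in \cite{dongclt,wei} for mean squared error and $\ell^2$-sensitivity, among additive mechanisms.
In comparison, our constant concerns the maximum error and holds against all mechanisms.
Our noise also satisfies Gaussian differential privacy \cite{gdp} for every $k$, which bounded noise such as that of \cite{dagan} cannot do.
Unlike \cite{dagan}, we do not treat adaptively chosen queries.

Our construction starts from the squared-cosine density, which has the least Fisher information on an interval \cite{bickel}.
Minimal Fisher information was used to design privacy noise in \cite{farokhi,alghamdi}, and Dirichlet eigenvalues were used for random partitions of $\ell^\infty$ spaces in \cite{naor}.
Our lower bound is a tracing argument in the tradition of \cite{bun,cai}, and it ends with a tangent-line step like the one in \cite{wei}.
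The new ingredients are the dilation in Definition~\ref{DefNoise}, its analysis, and the normalized test of Lemma~\ref{LemTest}.

\section{Preliminaries}\label{Sec:Prelim}

This section fixes notation and states the results that we quote.
We write $x_+=\max(x,0)$ and $x_-=(-x)_+$.
The random variable (r.v.) $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$.
The symbol $\pi$ always denotes the number $3.14\ldots$

\subsection{MDPs and RL}

\begin{definition}
A Markov decision process (MDP) is a tuple $(S,A,P,r,\gamma)$.
Here $S$ is a metric space of states, $A$ is a set of $m$ actions, $P(\cdot|s,a)$ is a transition kernel, $r:S\times A\to\R$ is a bounded measurable reward, and $\gamma\in(0,1)$.
\end{definition}

The agent does not know $P$ or $r$.
It may select a pair $(s,a)$, observe $r(s,a)$, and draw independent next states from $P(\cdot|s,a)$.
The estimator in \cite{rajabi} also samples repeatedly from one pair.

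\subsection{Cumulative Prospect Theory}

\begin{definition}\label{DefCPT}
Let $u^\pm:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing, with $u^\pm(0)=0$.
Let $w^\pm:[0,1]\to[0,1]$ be non-decreasing, with $w^\pm(0)=0$ and $w^\pm(1)=1$.
The CPT-value of a bounded r.v. $Y$ is
\begin{align}
\cpt(Y):={}&\int_0^\infty w^+(\PP(u^+(Y_+)>z))\,dz\nonumber\\
&-\int_0^\infty w^-(\PP(u^-(Y_-)>z))\,dz.\label{EqCPT}
\end{align}
\end{definition}

Concavity is also a hypothesis of the main theorem of \cite{rajabi}.
If $Y$ takes finitely many values, then $\cpt(Y)$ is a finite sum that can be computed by sorting \cite{jie}.

\subsection{Tools from Probability}

We write $X\preceq Y$ if $\E(X-t)_+\le\E(Y-t)_+$ for all $t\in\R$.
This relation is transitive.
It is preserved by positive scaling and by adding an independent r.v. to both sides.
Jensen's inequality gives $bZ\preceq cZ$ for $0\le b\le c$.
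We use three classical results.
\begin{enumerate}
\item \emph{Pr\'ekopa \cite{prekopa}:} if $F(x,t)$ is jointly log-concave, then $\int F(x,t)\,dx$ is log-concave in $t$.
\item \emph{Dvoretzky--Kiefer--Wolfowitz (DKW) \cite{massart}:} the empirical distribution function of $n$ independent samples is at supremum distance more than $t$ from the true one with probability at most $2e^{-2nt^2}$.
\item \emph{Berry--Esseen \cite{feller}:} if $X_i$ are independent and centered, with variances summing to one, then $\sup_t|\PP(\sum_iX_i\le t)-\Phi(t)|\le6\sum_i\E|X_i|^3$.
\end{enumerate}

\subsection{Differential Privacy}

Rewards $r,r'$ are \emph{neighbors} if $\|r-r'\|_\infty\le\Delta$.
The kernel $P$ is arbitrary and is the same for both.
For $\mu\ge0$, let $\beta_\mu(p):=\Phi(\Phi^{-1}(p)+\mu)$.
This function is continuous, increasing and concave on $[0,1]$.

\begin{definition}
A mechanism $\mathbb M$ is $(\epsilon,\delta)$-differentially private (DP) if, for all neighbors $r,r'$ and all measurable $\psi$ with values in $[0,1]$,
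\[\E\psi(\mathbb M(r'))\le e^\epsilon\,\E\psi(\mathbb M(r))+\delta.\]
It is $\mu$-Gaussian differentially private ($\mu$-GDP) if the same holds with right side $\beta_\mu(\E\psi(\mathbb M(r)))$.
\end{definition}

\begin{proposition}[\cite{gdp}]\label{PropGDP}
GDP is preserved by post-processing.
Releasing a $\mu_1$-GDP output and an independent $\mu_2$-GDP output is $\sqrt{\mu_1^2+\mu_2^2}$-GDP.
For every $\epsilon\ge0$, a $\mu$-GDP mechanism is $(\epsilon,\delta)$-DP with
\begin{equation}\label{EqCalib}
\delta=\Phi(y)-e^\epsilon\Phi(y-\mu),\qquad y:=\frac\mu2-\frac\epsilon\mu.
\end{equation}
\end{proposition}

Given $\epsilon\ge0$ and $\delta\in(0,1)$, we let $\mu>0$ be the unique solution of \eqref{EqCalib} and put $\sigma:=1/\mu$.
This is the least standard deviation of Gaussian noise that makes one query of sensitivity one $(\epsilon,\delta)$-DP \cite{balle}.
In particular, $\sigma\le\sqrt{2\ln(1.25/\delta)}/\epsilon$ when $0<\epsilon<1$ \cite{dwork}.

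\section{CPT-based Reinforcement Learning}\label{Sec:CPT-RL}

This section defines the values to be learned and bounds the effect of a perturbation on a CPT-value.
As in \cite{lin,ramasubramanian}, the expectation in the Bellman equation is replaced by $\cpt$.
With $s'\sim P(\cdot|s,a)$,
\begin{equation}\label{EqBellman}
\begin{aligned}
Q^*(s,a)&=\cpt\big(r(s,a)+\gamma V^*(s')\big),\\
V^*(s)&=\max_aQ^*(s,a).
\end{aligned}
\end{equation}
The following assumption is used for accuracy. It is not needed for privacy.

\begin{assumption}\label{Ass}
The right derivatives $\kappa_\pm$ of $u^\pm$ at $0$ are finite, and $\kappa:=\max(\kappa_+,\kappa_-)$ satisfies $0<\gamma\kappa<1$.
For all $p\in[0,1]$,
\begin{equation}\label{EqSub}
\kappa_+w^+(p)+\kappa_-w^-(1-p)\le\kappa.
\end{equation}
Also, $|w^\pm(p)-w^\pm(q)|\le C_w|p-q|^\alpha$ for some $C_w$ and $\alpha\in(0,1]$.
\end{assumption}

We call $H:=\kappa/(1-\gamma\kappa)$ the \emph{effective horizon}.
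Expected reward satisfies Assumption~\ref{Ass} with $H=1/(1-\gamma)$.
Inequality \eqref{EqSub} holds whenever $w^+(p)+w^-(1-p)\le1$ for all $p$.
This is so for the weights $p^\vartheta/(p^\vartheta+(1-p)^\vartheta)^{1/\vartheta}$ of \cite{tversky} with a common exponent $\vartheta\in[1/2,1]$.

\begin{proposition}\label{PropCPT}
Let $\omega(c):=\kappa c$ if Assumption~\ref{Ass} holds, and $\omega(c):=u^+(c)+u^-(c)$ otherwise.
\begin{enumerate}
\item If $|Y-Y'|\le c$ almost surely, then $|\cpt(Y)-\cpt(Y')|\le\omega(c)$.
\item Under Assumption~\ref{Ass}, if $|Y|,|Y'|\le b$ and their distribution functions differ by at most $t$, then $|\cpt(Y)-\cpt(Y')|\le2\kappa bC_wt^\alpha$.
\item Under Assumption~\ref{Ass}, \eqref{EqBellman} has a unique bounded solution, and $\|V^*\|_\infty\le H\|r\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $|Y-Y'|\le c$.
Concavity gives $|u^\pm(Y_\pm)-u^\pm(Y'_\pm)|\le u^\pm(c)$.
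Since $w^\pm\le1$, the two integrals in \eqref{EqCPT} change by at most $u^+(c)$ and $u^-(c)$.

Now let Assumption~\ref{Ass} hold.
Put $G^+(x):=w^+(\PP(Y>x))$ and $G^-(x):=w^-(\PP(Y<-x))$, which are non-increasing on $\R$.
Substituting $z=u^\pm(x)$ gives
\[\cpt(Y)=\int_0^\infty G^+\,du^+-\int_0^\infty G^-\,du^-.\]
As $0\le du^\pm\le\kappa_\pm\,dx$, statement 2 follows.
Moreover,
\begin{align*}
&\cpt(Y+c)-\cpt(Y)\\
&\quad\le\kappa_+\int_0^\infty[G^+(x-c)-G^+(x)]\,dx\\
&\qquad+\kappa_-\int_0^\infty[G^-(x)-G^-(x+c)]\,dx\\
&\quad=\int_0^c[\kappa_+G^+(-x)+\kappa_-G^-(x)]\,dx\le\kappa c
\end{align*}
by \eqref{EqSub}.
Since $\cpt$ is monotone, this completes statement 1.
The map on $V$ defined by \eqref{EqBellman} is therefore a $\gamma\kappa$-contraction.
Its fixed point satisfies $\|V^*\|_\infty\le\kappa(\|r\|_\infty+\gamma\|V^*\|_\infty)$, which gives statement 3.
\end{proof}

Define
\begin{equation}\label{EqSens}
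D_0:=0,\qquad D_{t+1}:=\omega(\Delta+\gamma D_t).
\end{equation}
If $D\ge0$ and $\omega(\Delta+\gamma D)\le D$, then $D_t\le D$ for all $t$.
Under Assumption~\ref{Ass} we may take $D=H\Delta$.
A finite $D$ also exists for all sublinear utilities, including $u^\pm(x)=x^{0.88}$, which is used in \cite{rajabi}.

\section{Privacy-Preserving CPT-Based RL}\label{Sec:PP}

This section describes the algorithm, proves that it is private, and then bounds its error.

\subsection{Algorithm}

\subsubsection{Choosing the noise}
On $\R^k$, let
\[f(x):=\prod_{i=1}^k\frac{\cos^2(x_i/2)}{\pi}\quad\text{for }x\in[-\pi,\pi]^k,\]
and $f:=0$ elsewhere.
This is a continuously differentiable, log-concave probability density.
Its logarithm has unbounded slope near the boundary of the cube, so we dilate it.
Let
\[B:=\{x+x':\|x\|_2\le1,\ \|x'\|_1\le1/2\}.\]
This symmetric convex body lies in $[-3/2,3/2]^k$, and
\[N(g):=\max_{z\in B}\langle g,z\rangle=\|g\|_2+\tfrac12\|g\|_\infty.\]

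\begin{definition}\label{DefNoise}
Let $f_t(x):=\max_{z\in tB}f(x+z)$ and $\lambda:=\sqrt k+\frac32k^{1/3}$.
Let $(X,W)$ have density proportional to $e^{-\lambda t}f_t(x)$ on $\R^k\times[0,\infty)$.
The \emph{dilated cosine distribution} $\mathcal D_k$ is the law of $\xi:=\lambda X$.
\end{definition}

The function $f_t(x)$ is jointly log-concave in $(x,t)$, because $f$ is log-concave and $\{(z,t):t\ge0,\ z\in tB\}$ is convex.
General log-concave samplers \cite{lovasz} therefore apply.
Our theorems assume exact samples.
A total variation error $\eta$ in the noise would add at most $(1+e^\epsilon)\eta$ to $\delta$.

\subsubsection{Learning and releasing values}
Algorithm~\ref{Algo} uses finite sets $S_0\subseteq S_1\subseteq S$, chosen without reference to $r$, and measurable nearest-point maps $q_i:S\to S_i$.
It learns on $S_1$ and releases on $S_0$, so only $k:=|S_0|$ affects the dimension of the noise.
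For given samples, $\hat s_{sa}$ denotes a uniformly chosen one of the $n$ next states drawn at $(s,a)$.
The CPT-values in \emph{Lines 4 and 9} are taken over $\hat s_{sa}$ alone.
The parameter $\tau$ divides the privacy budget between state values and rewards.

\begin{algorithm}[!h]
\small
\caption{CPT-RL with Dilated Cosine Noise}\label{Algo}
\begin{algorithmic}[1]
\REQUIRE Sets $S_0\subseteq S_1$; sample size $n$; iterations $T$; privacy level $(\epsilon,\delta)$; radius $\Delta$; split $\tau\in(0,1]$
\STATE Compute $\sigma$ from \eqref{EqCalib} and $D_T$ from \eqref{EqSens}; set $V_0:=0$
\STATE For each $(s,a)\in S_1\times A$, observe $r(s,a)$ and draw $n$ next states
\FOR{$t=0,\dots,T-1$ and $s\in S_1$}
\STATE $V_{t+1}(s):=\max_a\cpt\big(r(s,a)+\gamma V_t(q_1(\hat s_{sa}))\big)$
\ENDFOR
\STATE Draw $\xi\sim\mathcal D_k$; on $S_0$, set $\tilde V:=V_T+\sigma D_T\,\xi/\sqrt\tau$
\IF{$\tau<1$}
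\STATE Draw $\xi'\sim\mathcal D_{km}$; on $S_0\times A$, set $\tilde r:=r+\sigma\Delta\,\xi'/\sqrt{1-\tau}$
\STATE $\tilde Q(s,a):=\cpt\big(\tilde r(s,a)+\gamma\tilde V(q_0(\hat s_{sa}))\big)$ on $S_0\times A$
\ENDIF
\RETURN $\tilde V$, and $\tilde r,\tilde Q$ if $\tau<1$, extended to $S$ through $q_0$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis}

We first compare a sum of random signs with a Gaussian, using the crossing argument of \cite{karlin}.
It matters that the coefficient of $\|g\|_2$ in $N(g)$ is exactly one.
We then show that $\mathcal D_k$ hides a shift $v$ as well as $Z$ hides a shift of size $\|v\|_\infty$.

\begin{lemma}\label{LemSigns}
Let $e_1,\dots,e_k$ be independent uniform signs.
Then $\sum_ie_ig_i\preceq N(g)Z$ for every $g\in\R^k$.
\end{lemma}

\begin{proof}
We claim that, for $x>0$ and $Z$ independent of $e_1$,
\begin{equation}\label{EqStep}
Z+xe_1\preceq cZ,\qquad c:=1+x^2/2.
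\end{equation}
Let $F(t):=\E(cZ-t)_+-\E(Z+xe_1-t)_+$.
Both variables are symmetric, so $F$ is even and $F'(0)=0$.
Also $F(t)\to0$ as $t\to\infty$.
The even function $x\mapsto\E|Z+x|$ equals $2\phi(0)$ at $0$ and has second derivative $2\phi(x)\le2\phi(0)$.
Hence $\E|Z+x|\le c\,\E|Z|$, that is, $F(0)\ge0$.

The function $F''$ is the density of $cZ$ minus that of $Z+xe_1$.
The logarithm of the second density divided by the first is
\[\text{const}+\ln\cosh(xt)-(1-c^{-2})t^2/2.\]
This is a concave function of $t^2$, since $\tanh(u)/u$ decreases, and it tends to $-\infty$.
So there are $0\le t_1\le t_2<\infty$ such that $F$ is convex on $[0,t_1]$, concave on $[t_1,t_2]$, and convex on $[t_2,\infty)$.
On the first interval, $F\ge F(0)\ge0$.
On the third, $F\ge0$ because it is convex with limit zero.
On the second, it is concave and non-negative at both ends.
This proves \eqref{EqStep}.

We may assume $M:=\|g\|_\infty>0$.
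Put $b_0:=M/2$ and $b_i:=b_{i-1}+d_i$, where $d_i:=g_i^2/(2b_{i-1})\le M$.
By \eqref{EqStep}, $b_{i-1}Z+e_ig_i\preceq b_iZ$.
Induction from $0\preceq b_0Z$ gives $\sum_ie_ig_i\preceq b_kZ$.
Finally,
\[(b_i-b_0)^2-(b_{i-1}-b_0)^2=d_i(2b_{i-1}-M+d_i)\le g_i^2.\]
Summing over $i$ gives $b_k\le b_0+\|g\|_2=N(g)$.
\end{proof}

\begin{proposition}\label{PropNoise}
Let $\xi\sim\mathcal D_k$, $v\in\R^k$ and $c:=\|v\|_\infty$.
Every measurable $\psi:\R^k\to[0,1]$ satisfies
\[\E\psi(\xi+v)\le\beta_c(\E\psi(\xi)).\]
\end{proposition}

\begin{proof}
If $z\in bB$, then $f_{t+b}(x+z)\ge f_t(x)$.
Integrating against $e^{-\lambda t}\,dt$ shows that the density of $X$ drops by a factor of at most $e^{\lambda b}$ from $x$ to $x+z$.
The density $p$ of $\xi=\lambda X$ is thus positive, and $p(x+z)\ge e^{-b}p(x)$ for all $b\ge0$ and $z\in bB$.
So $\ln p$ is Lipschitz, and $g:=-\nabla\ln p$ satisfies $N(g)\le1$ almost everywhere.

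The density $p$ is unchanged when any coordinate changes sign.
Hence $Y:=\langle v,g(\xi)\rangle$ has the law of $\sum_ie_iv_ig_i(\xi)$, with uniform signs independent of $\xi$.
Since $N((v_ig_i)_i)\le c$, Lemma~\ref{LemSigns}, applied conditionally on $\xi$, gives $Y\preceq cZ$.

We now integrate along the shift, as is done in randomized smoothing \cite{yang}.
Let $F(t):=\int\psi(x)p(x-tv)\,dx$.
We may assume that $c>0$ and that $\psi$ is not almost everywhere constant, so $0<F<1$.
Because $\nabla p$ is integrable, $F$ is continuously differentiable, with $F'(t)=\E[\psi(\xi+tv)Y]$.
For every real $b$,
\[F'(t)\le bF(t)+\E(Y-b)_+\le bF(t)+\E(cZ-b)_+.\]
At $b=-c\,\Phi^{-1}(F(t))$, the right side equals $c\,\phi(\Phi^{-1}(F(t)))$.
Thus $(\Phi^{-1}\circ F)'\le c$.
Integrating over $[0,1]$ completes the proof.
\end{proof}

We can now state the guarantee that replaces the per-iteration theorem of \cite{rajabi}.

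\begin{theorem}\label{ThmPriv}
Take any MDP, any $u^\pm,w^\pm$ as in Definition~\ref{DefCPT}, and any inputs to Algorithm~\ref{Algo}.
The sampled transitions and all outputs are jointly $\mu$-GDP, and hence $(\epsilon,\delta)$-DP, with respect to rewards with $\|r-r'\|_\infty\le\Delta$.
This remains true if one also releases the full transcript of any further interaction with the environment that depends on the reward only through these outputs.
\end{theorem}

\begin{proof}
The law of the sampled transitions does not depend on the reward.
Fix them, and let $V_t,V_t'$ be the iterates for $r,r'$.
Proposition~\ref{PropCPT} and induction give $\|V_t-V_t'\|_\infty\le D_t$.
By Proposition~\ref{PropNoise}, \emph{Line 6} is $\mu\sqrt\tau$-GDP and \emph{Line 8} is $\mu\sqrt{1-\tau}$-GDP.
By Proposition~\ref{PropGDP}, they are together $\mu$-GDP.
Since $\beta_\mu$ is concave, the defining inequality survives averaging over the transitions.
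Everything else is post-processing, because $P$ is the same for both rewards.
\end{proof}

The iterates $V_t$ are internal and are not released.
An agent that must expose its iterates can run deep CPT-based Q-learning on $\tilde r$.
By Theorem~\ref{ThmPriv}, it may then publish every network and every action, for any number of steps, within the same $(\epsilon,\delta)$.

\subsection{Utility Analysis}

The next lemma shows that the dilation barely enlarges the cube.

\begin{lemma}\label{LemSize}
If $\xi\sim\mathcal D_k$, then
\[\E\|\xi\|_\infty\le C_k:=\pi\sqrt k+9k^{1/3},\]
and $\PP(\|\xi\|_\infty>\lambda(\pi+t))\le\exp(-0.6\,k^{1/3}t)$ for $t\ge0$.
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, $I(t):=\int f_t(x)\,dx$ is log-concave, and $I(0)=1$.
As $t\downarrow0$, $(f_t-f)/t\to N(\nabla f)$ pointwise.
Since $f$ is Lipschitz with compact support, dominated convergence gives
\[\lambda_0:=I'(0^+)=\int N(\nabla f)\,dx=\E N(g).\]
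Here $g_i=\tan(Y_i/2)$ and $Y$ has density $f$.
Each $g_i$ has density $\frac2\pi(1+u^2)^{-2}$, so $\E g_i^2=1$ and $\PP(|g_i|>u)\le4/(3\pi u^3)$.
Therefore $\E\|g\|_2\le\sqrt k$ and
\[\E\|g\|_\infty\le\int_0^\infty\min\Big(1,\frac{4k}{3\pi u^3}\Big)du=\frac32\Big(\frac{4k}{3\pi}\Big)^{1/3},\]
which is at most $1.2k^{1/3}$.
It follows that $\lambda-\lambda_0\ge0.9k^{1/3}$.

Log-concavity gives $I(u+t)\le e^{\lambda_0t}I(u)$ for $u,t\ge0$.
The density of $W$ is proportional to $e^{-\lambda u}I(u)$, so $\PP(W>t)\le e^{-(\lambda-\lambda_0)t}$.
Almost surely $f_W(X)>0$, which forces $\|X\|_\infty\le\pi+\frac32W$.
The tail bound follows, and $\E\|\xi\|_\infty\le\lambda(\pi+\frac53k^{-1/3})\le C_k$.
\end{proof}

Let $h_i$ be the supremum of the distance from a state to $S_i$, and define
\begin{align*}
\zeta&:=2HC_w\Big(\frac{1+\ln(2m|S_1|)}{2n}\Big)^{\alpha/2},\\
\mathcal E&:=(\gamma\kappa)^TH+\frac{Lh_1+\zeta}{1-\gamma\kappa}.
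\end{align*}

\begin{theorem}\label{ThmUtil}
Let Assumption~\ref{Ass} hold, let $\|r\|_\infty\le1$, and let each $Q^*(\cdot,a)$ be $L$-Lipschitz.
Then
\[\E\|\tilde V-V^*\|_\infty\le\frac{\sigma\Delta HC_k}{\sqrt\tau}+Lh_0+\mathcal E.\]
If $\tau<1$, then also
\[\E\|\tilde Q-Q^*\|_\infty\le\sigma\Delta\Big(\frac{HC_k}{\sqrt\tau}+\frac{\kappa C_{km}}{\sqrt{1-\tau}}\Big)+2Lh_0+\mathcal E.\]
\end{theorem}

\begin{proof}
Let $\hat\zeta$ be the maximum over $S_1\times A$ of
\[\big|\cpt(r(s,a)+\gamma V^*(\hat s_{sa}))-Q^*(s,a)\big|.\]
Let $K$ be the largest supremum distance, over these pairs, between the empirical and true distribution functions of $V^*(s')$.
The DKW inequality and a union bound give $\E[2nK^2]\le1+\ln(2m|S_1|)$.
Since $|r+\gamma V^*|\le1+\gamma H=H/\kappa$, Proposition~\ref{PropCPT} gives $\hat\zeta\le2HC_wK^\alpha$.
So $\E\hat\zeta\le\zeta$ by Jensen's inequality.

Put $E_t:=\max_{S_1}|V_t-V^*|$, so that $E_0\le H$.
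As $V^*$ is $L$-Lipschitz, Proposition~\ref{PropCPT} gives
\[E_{t+1}\le\gamma\kappa(E_t+Lh_1)+\hat\zeta.\]
Hence $\E E_T\le\mathcal E$.
By Lemma~\ref{LemSize} and $D_T\le H\Delta$, the noise adds at most $\sigma\Delta HC_k/\sqrt\tau$ in expectation.
The extension through $q_0$ adds at most $Lh_0$.
This proves the first bound.

On $S_0\times A$, Proposition~\ref{PropCPT} gives
\[|\tilde Q-Q^*|\le\kappa|\tilde r-r|+\gamma\kappa\|\tilde V-V^*\|_\infty+\hat\zeta.\]
The extension again adds at most $Lh_0$.
The second bound now follows from the first, Lemma~\ref{LemSize}, and $\gamma\kappa\mathcal E+\zeta\le\mathcal E$.
\end{proof}

When $S$ is compact, $\mathcal E$ can be made arbitrarily small by increasing $n$, $T$ and $S_1$.
This costs no privacy.

\section{Evaluation of the Privacy-Utility Tradeoff}\label{Sec:Tradeoff}

This section compares Algorithm~\ref{Algo} with every other private algorithm.
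We build a test that detects a random shift of any vector in a cube, deduce a lower bound for releasing vectors, and embed that problem in MDPs.
We fix $(\epsilon,\delta)$ such that $\mu$ and $y$ in \eqref{EqCalib} satisfy
\begin{equation}\label{EqCond}
\Phi(y)+2\mu\phi(y)\le1.
\end{equation}
Since $\Phi(1/4)+\phi(0)<1$, this holds whenever $\mu\le1/2$.
In particular, it holds if $\epsilon\le1$ and $\delta\le0.006$, and for any $\epsilon$ once $\delta$ is small enough.

\begin{lemma}\label{LemTest}
Fix $\eta\in(0,1)$ and $z\in\R$.
Let $v$ be uniform on $\{\pm1\}^k$, and put
\[\ell(x):=\frac{\|x\|_\infty+3\eta\sqrt k}{(1-\eta)\pi\sqrt k}.\]
There are measurable $\psi_k:\R^k\times\{\pm1\}^k\to[0,1]$ such that, uniformly in $x$ as $k\to\infty$,
\begin{align*}
\E\psi_k(x,v)&\le\Phi(z)+o(1),\\
\E\psi_k(x+v,v)&\ge\Phi(z+1/\ell(x))-o(1).
\end{align*}
\end{lemma}

\begin{proof}
Assume $\eta\sqrt k\ge1$.
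Constants in $O(\cdot)$ depend only on $\eta$.
Let $U$ be uniform on $[0,1]$, with $U,Z,v$ independent, and set
\[t(x):=\eta\sqrt k\Big(\Big\lfloor\frac{\|x\|_\infty}{\eta\sqrt k}+U\Big\rfloor+2\Big),\quad b:=\frac{(1-\eta)\pi}{2t(x)}.\]
Then $\eta\sqrt k\le t(x)-\|x\|_\infty\le3\eta\sqrt k$.
Consequently $b=O(k^{-1/2})$, $2b\sqrt k\ge1/\ell(x)$, and
\begin{equation}\label{EqRange}
b(|x_i|+1)\le(1-\eta)\pi/2\quad\text{for all }i.
\end{equation}
Put $g_i:=\tan(bx_i)$, $G:=\|g\|_2^2/k$, and
\[J(x,v):=\frac{2\langle v,g\rangle/\sqrt k+(1-G)Z}{1+G}.\]
Define $\psi_k(x,v):=\PP_{U,Z}(J(x,v)>-z)$.

Given $U$, the r.v. $J(x,v)$ is centered.
It has variance one, since $4G+(1-G)^2=(1+G)^2$.
By \eqref{EqRange}, $g_i=O(1)$.
Write $Z=\sum_{i=1}^kZ_i/\sqrt k$ with independent standard normal $Z_i$.
The Berry--Esseen theorem shows that the conditional distribution function of $J(x,v)$ is within $O(k^{-1/2})$ of $\Phi$.
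This gives the first inequality.

The norms of $x$ and $x+v$ differ by at most one.
So $t(x+v)=t(x)$ outside an event of probability at most $1/(\eta\sqrt k)$.
When they agree, let $g',G'$ be the values of $g,G$ at $x+v$.
Taylor's theorem and \eqref{EqRange} give $g_i'=g_i+bv_i(1+g_i^2)+O(1/k)$.
Thus $G'=G+O(k^{-1/2})$ and
\[\langle v,g'\rangle=\langle v,g\rangle+bk(1+G)+O(1).\]
It follows that $J(x+v,v)$ equals $J(x,v)+2b\sqrt k$ up to an error
\[O(k^{-1/2})\big(1+|Z|+|\langle v,g\rangle|/\sqrt k\big).\]
By Markov's inequality, this error exceeds $k^{-1/4}$ with probability $O(k^{-1/4})$.
The second inequality now follows from $2b\sqrt k\ge1/\ell(x)$ and the normal approximation of $J(x,v)$.
\end{proof}

\begin{proposition}\label{PropLower}
Assume \eqref{EqCond}, and fix $0<\nu\le\mu$.
Let $\mathbb M_k:[-R_k,R_k]^k\to\R^k$ be $(\epsilon,\delta)$-DP for inputs with $\|\theta-\theta'\|_\infty\le\Delta_k$.
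If $\liminf R_k/(\Delta_k\sqrt k)>\pi/\nu$ along a sequence $k\to\infty$, then along that sequence
\[\sup_\theta\E\|\mathbb M_k(\theta)-\theta\|_\infty\ge\frac{\pi-o(1)}{\mu+\nu}\,\Delta_k\sqrt k.\]
\end{proposition}

\begin{proof}
Rescale so that $\Delta_k=1$.
Extend $\mathbb M:=\mathbb M_k$ to $\R^k$ by clipping each coordinate of its input, which preserves privacy.
Let $\theta:=\xi/\nu$ with $\xi\sim\mathcal D_k$.
By Lemma~\ref{LemSize}, the event $\Omega_k:=\{\|\theta\|_\infty\le R_k\}$ has probability $1-o(1)$.
Take $\psi_k$ from Lemma~\ref{LemTest} with $z:=y-\mu-\nu$, let $v$ be independent of everything else, and set
\begin{align*}
p_0&:=\E\psi_k(\theta-\mathbb M(\theta),v),\\
p_1&:=\E\psi_k(\theta+v-\mathbb M(\theta+v),v),\\
p_2&:=\E\psi_k(\theta+v-\mathbb M(\theta),v).
\end{align*}
The vector $X:=\theta-\mathbb M(\theta)$ is independent of $v$, so $p_0\le\Phi(z)+o(1)$.
Proposition~\ref{PropNoise} for each shift $\nu v$, followed by Jensen's inequality, gives $p_1\le\beta_\nu(p_0)\le\Phi(y-\mu)+o(1)$.
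Privacy for each $(\theta,v)$ and \eqref{EqCalib} give $p_2\le e^\epsilon p_1+\delta\le\Phi(y)+o(1)$.
With $F(\ell):=\Phi(z+1/\ell)$ and $F(0):=1$, the second inequality of Lemma~\ref{LemTest} yields
\begin{equation}\label{EqAvg}
\E F(\ell(X))\le\Phi(y)+o(1).
\end{equation}

Let $\ell_0:=1/(\mu+\nu)$.
The tangent to $F$ at $\ell_0$ is
\[F_0(\ell):=\Phi(y)-\phi(y)(\ell-\ell_0)/\ell_0^2.\]
We claim that $F\ge F_0$ on $[0,\infty)$.
The sign of $F''(\ell)$ is that of $2\ell^2-z\ell-1$.
So, for some $\ell_1>0$, $F$ is strictly concave on $[0,\ell_1]$ and convex on $[\ell_1,\infty)$.
By \eqref{EqCond}, $F_0(0)\le1=F(0)$, and strict concavity then rules out $\ell_0\le\ell_1$.
Hence $F\ge F_0$ on $[\ell_1,\infty)$ by convexity.
On $[0,\ell_1]$, $F-F_0$ is concave and non-negative at both ends.
This proves the claim.

Since also $F\ge0$, \eqref{EqAvg} gives $\E[F_0(\ell(X))\mathbf 1_{\Omega_k}]\le\Phi(y)+o(1)$.
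Therefore $\E[\ell(X)\mathbf 1_{\Omega_k}]\ge\ell_0-o(1)$, and
\[\E[\|X\|_\infty\mathbf 1_{\Omega_k}]\ge\big((1-\eta)\pi\ell_0-3\eta-o(1)\big)\sqrt k.\]
The left side is at most the supremum in the statement, and $\eta$ is arbitrary.
\end{proof}

\begin{remark}
Consider releasing an arbitrary vector of $k$ queries, each of sensitivity one.
Proposition~\ref{PropNoise}, Lemma~\ref{LemSize}, and Proposition~\ref{PropLower} with $\nu\downarrow0$ show that the optimal expected maximum error is $(\pi+o(1))\sigma\sqrt k$.
Additive Gaussian noise cannot attain even this order, whatever its covariance $\Sigma$.
Privacy forces $v^T\Sigma^{-1}v\le\mu^2$ for all sign vectors $v$, and hence $\operatorname{tr}\Sigma^{-1}\le\mu^2$.
At least half of the coordinates then have conditional variance at least $\sigma^2k/2$ given the others.
Sudakov's minoration gives an error of order at least $\sigma\sqrt{k\ln k}$.
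\end{remark}

We now come to our main result.
For a class $\mathcal C$ of MDPs, let
\[\mathcal R_V:=\inf\ \sup_{\mathcal C}\ \E\|\tilde V-V^*\|_\infty.\]
The infimum is over all $(\epsilon,\delta)$-DP algorithms, including those that are given $P$ and $r$ exactly.
Define $\mathcal R_Q$ in the same way for $Q^*$, and let $\Gamma:=\max(H,\kappa\sqrt m)$.

\begin{theorem}\label{ThmMain}
Fix $m$, $\gamma$, a CPT-value satisfying Assumption~\ref{Ass}, and $(\epsilon,\delta)$ satisfying \eqref{EqCond}.
\begin{enumerate}
\item Let $\mathcal C$ consist of all MDPs on a finite set $S$ with $\|r\|_\infty\le1$.
If $|S|\to\infty$ and $\Delta\sqrt{|S|}\to0$, then
\begin{gather*}
\mathcal R_V=(\pi+o(1))\,\sigma H\Delta\sqrt{|S|},\\
1-o(1)\le\frac{\mathcal R_Q}{\pi\sigma\Gamma\Delta\sqrt{|S|}}\le2\sqrt2+o(1).
\end{gather*}
\item Fix $d\ge1$ and $L>0$, and give $S=[0,1]^d$ the $\ell^\infty$ metric.
Let $\mathcal C$ consist of all MDPs with $\|r\|_\infty\le1$ and $L$-Lipschitz $Q^*(\cdot,a)$.
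Put
\[\Lambda(x):=(L/2)^{\frac d{d+2}}(\pi\sigma x\Delta)^{\frac2{d+2}}.\]
If $\Delta\to0$, then
\begin{align*}
\tfrac12-o(1)&\le\mathcal R_V/\Lambda(H)\le2+o(1),\\
\tfrac12-o(1)&\le\mathcal R_Q/\Lambda(\Gamma)\le2+2\sqrt2+o(1).
\end{align*}
\end{enumerate}
Algorithm~\ref{Algo} achieves all of the upper bounds.
\end{theorem}

\begin{proof}
In case 2, put $j^*(x):=(L/(2\pi\sigma x\Delta))^{2/(d+2)}$.
This tends to infinity, and
\begin{equation}\label{EqBalance}
\frac L{2j^*(x)}=\pi\sigma x\Delta\,j^*(x)^{d/2}=\Lambda(x).
\end{equation}

\emph{Upper bounds.}
Apply Theorems~\ref{ThmPriv} and~\ref{ThmUtil}, with $\tau=1$ for $V^*$ and $\tau=1/2$ for $Q^*$, and with $\mathcal E$ negligible.
In case 1, take $S_0=S_1=S$, so that $h_0=h_1=0$.
In case 2, divide $S$ into $k=j^d$ equal cubes and let $S_0$ be their centers, so that $h_0=1/(2j)$.
Take $j=\lceil j^*(H)\rceil$ for $V^*$ and $j=\lceil j^*(\Gamma)\rceil$ for $Q^*$.
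The bounds follow from $C_k=(\pi+o(1))\sqrt k$ and \eqref{EqBalance}.

\emph{Two families of MDPs.}
Let $R\to0$ be a parameter chosen below.
Let $\mathcal I:=[0,2R]$ if $\kappa=\kappa_+$ and $\mathcal I:=[-2R,0]$ otherwise, and let $c$ be the midpoint of $\mathcal I$.
The CPT-value of a constant $t$ is $u(t):=u^+(t_+)-u^-(t_-)$.
By concavity of $u^\pm$, for small $R$ the function $u$ has a right inverse $\chi$ on $\mathcal I$, with $\chi(0)=0$ and all difference quotients in $[1/\kappa,1/\kappa+o(1)]$.

We will choose states $s_0,\dots,s_k$ and functions $\varphi_1,\dots,\varphi_k:S\to[0,1]$ such that $\varphi_i(s_i)=1$, $\varphi_i(s_0)=0$, and at most one $\varphi_i$ is nonzero at each state.
For $\theta\in[-R,R]^{k\times m}$, set
\[Q_\theta(s,a):=c+\sum_i\theta_{ia}\varphi_i(s)\in\mathcal I.\]
In family (a), $\theta_{ia}=\theta_i$ does not depend on $a$, every state is absorbing, and $r_\theta:=\chi(Q_\theta)-\gamma Q_\theta$.
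In family (b), $\theta$ is unrestricted, every transition leads to $s_0$, and $r_\theta:=\chi(Q_\theta)-\gamma c$.
In both families $Q_\theta$ solves \eqref{EqBellman}, so $Q^*=Q_\theta$.
Also $\|r_\theta\|_\infty=O(R)$, which is eventually at most one.

In supremum norms, the map $\theta\mapsto r_\theta$ has Lipschitz constant at most $1/\kappa-\gamma+o(1)=(1+o(1))/H$ in (a), and at most $(1+o(1))/\kappa$ in (b).
Run a private algorithm on $r_\theta$, read its output at $s_1,\dots,s_k$, and subtract $c$.
This estimates $\theta$ with no larger error.
In (a), the estimate has dimension $k$, is private at radius $(1-o(1))H\Delta$, and can be formed from $\tilde V$ or from $\tilde Q$.
In (b), it has dimension $km$, is private at radius $(1-o(1))\kappa\Delta$, and is formed from $\tilde Q$.

Put $x:=H$ in (a) and $x:=\kappa\sqrt m$ in (b).
If $0<\nu\le\mu$ and $\liminf R/(x\Delta\sqrt k)>\pi/\nu$, then Proposition~\ref{PropLower} shows that the worst-case error is at least
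\begin{equation}\label{EqFamily}
(\pi-o(1))\,x\Delta\sqrt k/(\mu+\nu).
\end{equation}

\emph{Lower bounds in case 1.}
Let $s_0,\dots,s_k$ enumerate $S$, let $\varphi_i$ be the indicator of $s_i$, and take $R:=(\Delta\sqrt k)^{1/2}$.
Then $R\to0$ and $R/(\Delta\sqrt k)\to\infty$.
So \eqref{EqFamily} holds for every $\nu\in(0,\mu]$, and we let $\nu\downarrow0$.

\emph{Lower bounds in case 2.}
Fix $\eta\in(0,1)$, and put $j:=\lfloor(1-\eta)j^*(x)\rfloor$, $k:=j^d$ and $R:=L/(2j)$.
Let $s_1,\dots,s_k$ be the centers of the $k$ equal cubes, let $s_0:=0$, and let
\[\varphi_i(s):=(1-2j\|s-s_i\|_\infty)_+.\]
Each $Q_\theta(\cdot,a)$ is $L$-Lipschitz on every closed cube, and hence on $S$.
By \eqref{EqBalance}, $R/(x\Delta\sqrt k)$ tends to $\pi\sigma(1-\eta)^{-1-d/2}>\pi/\mu$.
With $\nu=\mu$, the bound \eqref{EqFamily} becomes $(\frac12-o(1))(1-\eta)^{d/2}\Lambda(x)$.
We let $\eta\downarrow0$.

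In each case, family (a) gives the bound on $\mathcal R_V$.
The larger of the bounds from (a) and (b) gives the bound on $\mathcal R_Q$.
\end{proof}

We draw three observations from this analysis.
\begin{itemize}
\item The price of releasing $V^*$ does not depend on the number of actions.
\item For $Q^*$, the horizon and the number of actions enter through $\max(H,\kappa\sqrt m)$.
Perturbing only $r$, or perturbing $Q^*$ directly, gives a bound with the product $H\sqrt m$.
This is why Algorithm~\ref{Algo} perturbs values and rewards separately.
\item A restriction on the slopes of $u^\pm$ is necessary for accuracy.
Take $u^\pm(x)=x^p$ with $0<p<1$, a single state, and rewards $\pm\Delta/2$.
Value iteration from $0$ converges to $\pm b$, where $b=(\Delta/2+\gamma b)^p\ge\gamma^{p/(1-p)}$.
For one of these rewards, a private output fails to have the correct sign with probability at least $(1-\delta)/(1+e^\epsilon)$.
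Its error therefore does not vanish as $\Delta\to0$.
\end{itemize}

\section{Conclusion}\label{Sec:Conclusion}

We gave a CPT-based learning algorithm that protects the reward function over a whole run, and we bounded its error.
A matching lower bound identified the asymptotic price of privacy for state values on finite state spaces, including the constant $\pi$.
For state-action values and continuous states, it identified the price within absolute factors.

The exact constants in the latter settings remain open, as does the tradeoff when \eqref{EqSub} fails.
Our lower bounds are asymptotic, and the term $9k^{1/3}$ in Lemma~\ref{LemSize} is significant for small state spaces, where Gaussian noise can be preferable.
Reducing this term and evaluating the algorithm empirically are natural next steps.

\end{document}
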